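\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Sph}{\mathbb S}
\newcommand{\F}{\mathbb F}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathcal P}
\newcommand{\Img}{\mathcal I}
\newcommand{\Nm}{\mathcal N_{\mathrm m}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mNR}{\textsubscript{m}NR-CDT}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sign}{sign}

\title{Sharp Wasserstein Robustness of the Max-Normalized Radon Cumulative
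Distribution Transform in Affine Invariant Image Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The max-normalized Radon cumulative distribution transform assigns one feature to all
affine copies of an image. Beckmann, Beinert and Bresch proved that two affine classes
with different features stay linearly separable if their compactly supported templates
are perturbed in the Wasserstein-$\infty$ distance. To admit Wasserstein-$2$
perturbations, such as impulsive noise, they changed the feature and restricted the
affine maps. We show that the max-normalized transform itself separates the classes
under all affine maps and Wasserstein-$p$ perturbations, for every $p\ge2$, in every
dimension and without compact support. If the template features have distance $\gamma$,
perturbations of order $\gamma^{1+1/p}$ are admissible. This exponent is optimal, and no
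positive margin exists for $p<2$. For templates with bounded, compactly supported
densities and $2\le p<\infty$, a perturbation of size $\epsilon$ moves the feature by
$O(\epsilon\log^{1/p}(1/\epsilon))$ in $L^1$. A construction of Kakeya type shows that
this rate is attained at every pixel image.
\end{abstract}

\section{Introduction}

When only a few samples per class are available, the invariances of a classification
problem can hardly be learned and should be built into the features. The Radon
cumulative distribution transform (R-CDT) of Kolouri, Park and Rohde \cite{KPR} describes
an image by the quantile functions of its one-dimensional projections. It makes classes
generated by translations and dilations linearly separable, and it has been used with
small training sets \cite{Shifat}, for instance to recognize historical watermarks
\cite{Hauser}.

Beckmann, Beinert and Bresch \cite{BBB1} obtained invariance under all invertible affine
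maps by standardizing each projection and maximizing the quantile functions over the
directions. The result is the max-normalized R-CDT (\mNR). In \cite[Theorem~4.9]{BBB2}
they proved that two classes remain linearly separable if their compactly supported
planar templates are slightly perturbed in the Wasserstein distance $W_\infty$. This does
not allow any mass, however small, to travel far, and so it excludes impulsive noise. For
perturbations in $W_2$, they introduced a mean-normalized transform. Its separability
theorem \cite[Theorem~4.15]{BBB2} applies only to affine maps whose condition number lies
below a bound determined by the templates. In \cite[\S~6]{BBB2} they observe that the
\mNR{} does better in experiments than their theory predicts, and they name better
estimates as a goal.

Two later papers are closely related. In \cite{BBB3}, the separability of unperturbed
classes is extended to other normalizations, higher dimensions and non-Euclidean domains.
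Sonis, Bresch and Kutyniok \cite{SBK} show that distinct affine classes can share their
\mNR, and they construct a metric on planar affine classes by whitening and optimal
orthogonal alignment. Their perturbation guarantee \cite[Corollary~4]{SBK} concerns the
nearest template in this metric and measures the perturbation in the same metric. To our
knowledge, \cite[Theorem~4.9]{BBB2} is still the best robustness result for the \mNR.

Here we determine how robust the \mNR{} is. Theorem~\ref{thm:general} gives linear
separability under all affine maps and perturbations in $W_p$, for every
$p\in[2,\infty]$ and templates on $\R^d$ with finite $p$th moment. The case $p=\infty$
contains \cite[Theorem~4.9]{BBB2}. The case $p=2$ has the noise model of
\cite[Theorem~4.15]{BBB2} but no restriction on the affine maps. For templates at feature
distance $\gamma$, the admissible perturbation is of order $\gamma^{1+1/p}$, and neither
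this exponent nor the range of $p$ can be improved. For images, that is, for bounded
densities with compact support, Theorem~\ref{thm:image} admits the larger perturbations
of order $\gamma/\log^{1/p}(1/\gamma)$, where $\gamma$ is now measured in $L^1$.
Theorem~\ref{thm:sharp} shows that this is optimal at each individual image with some
positive smoothness, which includes every pixel image.

The logarithm has a geometric cause. The \mNR{} selects one hyperplane at each distance
from the barycenter of the whitened image, and thin neighbourhoods of such hyperplanes
can overlap like the tubes of a Kakeya set. Accordingly, two of our tools come from
harmonic analysis. The upper bound adapts C\'ordoba's $L^2$ argument \cite{Cordoba}. The
lower bound adapts the digit construction of Kakeya sets, see Sawyer \cite{Sawyer} and,
for the sharp logarithmic size, Keich \cite{Keich}. Kakeya problems in which a radius is
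prescribed instead of a direction were studied for spheres by Kolasa and Wolff \cite{KW}.

Section~\ref{sec:prelim} collects the definitions. Section~\ref{sec:general} treats
general measures, first the separability theorem and then its optimality.
Section~\ref{sec:images} does the same for images, and Section~\ref{sec:conclusion}
closes with remaining questions.

\section{Preliminaries}
\label{sec:prelim}

Let $d\ge2$. We write $|\cdot|$ for the Euclidean norm, $\Sph$ for the unit sphere of
$\R^d$, $B_R$ for the closed ball of radius $R$ about the origin, $\lambda$ for the
Lebesgue measure and $\chi_E$ for the indicator function of $E$. For $p\in[1,\infty]$,
the symbol $\|\cdot\|_p$ denotes the $L^p$ norm of a random variable, of a random vector
or of a function on $(0,1)$. Norms on $\R^d$ with respect to $\lambda$ are written
$\|\cdot\|_{L^p}$. The set $\PP_p(\R^d)$ consists of the laws of random vectors $X$ with
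$\|X\|_p<\infty$, and
\[
 W_p(\mu,\nu)\coloneqq\inf\{\|X-Y\|_p \mid X\sim\mu,\ Y\sim\nu\}.
\]
The infimum is attained \cite{GS}.

For $p\ge2$, let $\PP_p^*(\R^d)$ be the set of those $\mu\in\PP_p(\R^d)$ whose covariance
matrix $\Sigma_\mu$ is invertible or, equivalently, whose support lies in no hyperplane.
We denote the mean by $m_\mu$ and put
\[
 \sigma_\mu(\theta)\coloneqq|\Sigma_\mu^{1/2}\theta|,
 \qquad c_\mu\coloneqq\min_{\theta\in\Sph}\sigma_\mu(\theta)>0 .
\]
For $X\sim\mu$, the whitened vector and the standardized projections are
\begin{equation}\label{eq:white}
 \bar X\coloneqq\Sigma_\mu^{-1/2}(X-m_\mu),\qquad
 X_\theta\coloneqq\frac{\ip{X-m_\mu}{\theta}}{\sigma_\mu(\theta)}
 =\Bigl\langle\bar X,\frac{\Sigma_\mu^{1/2}\theta}{|\Sigma_\mu^{1/2}\theta|}\Bigr\rangle .
\end{equation}
Thus the families $(X_\theta)_{\theta\in\Sph}$ and
$(\ip{\bar X}{\theta})_{\theta\in\Sph}$ agree up to relabelling, cf.\
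\cite[Corollary~1]{SBK}. We set $M_p(\mu)\coloneqq2+\|\bar X\|_p$ and note that
$M_2(\mu)=2+\sqrt d$ for every $\mu$.

The normalized R-CDT and the \mNR{} of $\mu\in\PP_2^*(\R^d)$ are
\[
 \mathcal N_\theta[\mu](t)\coloneqq\inf\{r\in\R\mid\Prob(X_\theta\le r)>t\},\qquad
 \Nm[\mu](t)\coloneqq\sup_{\theta\in\Sph}\mathcal N_\theta[\mu](t),\qquad t\in(0,1).
\]
This is the definition of \cite{BBB1,BBB2} with the uniform reference measure $\rho$ on
$(0,1)$. Another atomless reference measure only composes the features with its
distribution function, which preserves their norms and distances. Since
$(AX+y)_\theta=X_{A^\top\theta/|A^\top\theta|}$, we have, as in \cite{BBB1},
\begin{equation}\label{eq:invariance}
 \Nm[(A\cdot+y)_\#\mu]=\Nm[\mu]\qquad\forall\,A\in\GL(d),\ y\in\R^d .
\end{equation}

The class generated by a template $\mu_0$ and perturbations of size $\epsilon>0$ is
\[
 \F_p(\mu_0,\epsilon)\coloneqq\bigl\{(A\cdot+y)_\#\mu\bigm| A\in\GL(d),\ y\in\R^d,\
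 \mu\in\PP_2^*(\R^d),\ W_p(\mu,\mu_0)\le\epsilon\bigr\}.
\]
For $p\ge2$ and $\epsilon<c_{\mu_0}$, the requirement $\mu\in\PP_2^*(\R^d)$ is automatic,
see Lemma~\ref{lem:coupling}. We call two classes $\F$ and $\mathbb G$ \emph{linearly
separable in $L^q$ with margin $\kappa>0$} if some linear functional $\Phi$ of norm one
on $L^q(0,1)$ satisfies
\[
 \Phi(\Nm[\nu])-\Phi(\Nm[\mu])\ge\kappa\qquad\forall\,\mu\in\F,\ \nu\in\mathbb G .
\]
For two templates $\mu_0,\nu_0$, we abbreviate
$\gamma_q\coloneqq\|\Nm[\nu_0]-\Nm[\mu_0]\|_q$.

\section{Max-Normalized R-CDT of General Measures}
\label{sec:general}

In \cite{BBB1,BBB2}, the \mNR{} is considered for compactly supported measures. To go
beyond these, we describe it through the maximal tail function
\[
 T_\mu(r)\coloneqq\sup_{\theta\in\Sph}\Prob(X_\theta>r),\qquad r\in\R,\quad X\sim\mu .
\]

\begin{lemma}\label{lem:tail}
Let $\mu,\nu\in\PP_2^*(\R^d)$ and $X\sim\mu$.
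\begin{enumerate}
\item[(i)] Up to its left endpoint, the set $\{\Nm[\mu]>r\}$ is the interval
$(1-T_\mu(r),1)$.
\item[(ii)] For $q\in[1,\infty]$, we have $\|\Nm[\mu]\|_q\le\|\bar X\|_q$. In particular,
$\|\Nm[\mu]\|_2\le\sqrt d$.
\item[(iii)] We have $\|\Nm[\mu]-\Nm[\nu]\|_1=\int_\R|T_\mu(r)-T_\nu(r)|\dd r$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\mathcal N_\theta[\mu]$ is non-decreasing and pushes $\rho$ forward to the
law of $X_\theta$. Hence $\{\mathcal N_\theta[\mu]>r\}$ is an interval of length
$\Prob(X_\theta>r)$ ending at $1$. Taking the union over $\theta$ gives (i). For $r>0$
and any $\theta$, the inequality $\Nm[\mu]\ge\mathcal N_\theta[\mu]$ yields
\[
 \Prob(X_\theta>r)+\rho(\Nm[\mu]<-r)\le\Prob(|X_\theta|>r)\le\Prob(|\bar X|>r).
\]
By (i), the supremum of the left-hand side over $\theta$ is $\rho(|\Nm[\mu]|>r)$, and
(ii) follows. For (iii), we write $|f-g|=\int_\R|\chi_{\{f>r\}}-\chi_{\{g>r\}}|\dd r$ for
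the two features, apply Tonelli's theorem and use that the intervals in (i) are nested.
\end{proof}

\subsection{Linear separability under Wasserstein perturbations}

We first bound the change of all standardized projections by a single random variable.

\begin{lemma}\label{lem:coupling}
Let $p\in[2,\infty]$, $\mu_0\in\PP_p^*(\R^d)$ and $W_p(\mu,\mu_0)\le\epsilon<c_{\mu_0}$.
Then $\mu\in\PP_p^*(\R^d)$, and there are $X\sim\mu_0$, $Y\sim\mu$ and a random variable
$\Delta$ with
\[
 |X_\theta-Y_\theta|\le\Delta\quad\forall\,\theta\in\Sph,\qquad
 \|\Delta\|_p\le M_p(\mu_0)\,\frac{\epsilon}{c_{\mu_0}-\epsilon}.
\]
\end{lemma}

\begin{proof}
Take a coupling with $\|X-Y\|_p\le\epsilon$, so that $\|Y\|_p<\infty$, and put
$V\coloneqq Y-X-\E(Y-X)$. Then $\|V\|_2\le\epsilon$ and $\|V\|_p\le2\epsilon$. The
triangle inequality in $L^2$ gives
$|\sigma_\mu(\theta)-\sigma_{\mu_0}(\theta)|\le\|V\|_2\le\epsilon$, whence
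$c_\mu\ge c_{\mu_0}-\epsilon>0$. Since
\[
 \sigma_\mu(\theta)(Y_\theta-X_\theta)
 =\ip V\theta+\bigl(\sigma_{\mu_0}(\theta)-\sigma_\mu(\theta)\bigr)X_\theta ,
\]
we may take $\Delta\coloneqq(|V|+\epsilon|\bar X|)/(c_{\mu_0}-\epsilon)$.
\end{proof}

For finite $p$, an $L^p$ estimate for each direction does not pass to the supremum,
because the best direction depends on $t$. We therefore compare level sets.

\begin{proposition}\label{prop:holder}
Let $p\in[2,\infty]$, $\mu_0\in\PP_p^*(\R^d)$ and $0<\epsilon\le c_{\mu_0}/2$. Every
$\mu\in\F_p(\mu_0,\epsilon)$ satisfies
\[
 \|\Nm[\mu]-\Nm[\mu_0]\|_p\le\Lambda_p(\mu_0,\epsilon)\coloneqq
 2\cdot7^{1/p}\,M_p(\mu_0)\Bigl(\frac{\epsilon}{c_{\mu_0}-\epsilon}\Bigr)^{\frac p{p+1}},
\]
where $1/p=0$ and $p/(p+1)=1$ for $p=\infty$.
\end{proposition}

\begin{proof}
By \eqref{eq:invariance}, we may assume $W_p(\mu,\mu_0)\le\epsilon$. Write
$f\coloneqq\Nm[\mu_0]$, $g\coloneqq\Nm[\mu]$, $M\coloneqq M_p(\mu_0)$ and
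$\eta\coloneqq\epsilon/(c_{\mu_0}-\epsilon)\le1$, and take $\Delta$ from
Lemma~\ref{lem:coupling}. For $r\in\R$ and $s>0$, we have
\[
 T_\mu(r+s)\le T_{\mu_0}(r)+\Prob(\Delta>s),\qquad
 T_{\mu_0}(r)\le T_\mu(r-s)+\Prob(\Delta>s).
\]
By Lemma~\ref{lem:tail}(i), this means
\begin{equation}\label{eq:levels}
 \rho(f\le r,\ g>r+s)\le\Prob(\Delta>s),\qquad
 \rho(f>r,\ g\le r-s)\le\Prob(\Delta>s).
\end{equation}
Let $n\in\N$ and $r_j\coloneqq(j-n/2)s$. If $|f(t)|<ns/2$, then $r_{j-1}<f(t)\le r_j$ for
some $j\in\{1,\dots,n\}$. If also $|g(t)-f(t)|>2s$, then $g(t)>r_j+s$ or
$g(t)<r_{j-1}-s$. So $t$ lies in one of $2n$ sets of the form \eqref{eq:levels}, and
\begin{equation}\label{eq:distribution}
 \rho(|g-f|>2s)\le\rho(|f|\ge ns/2)+2n\,\Prob(\Delta>s).
\end{equation}
For $p=\infty$, we choose $s=M\eta$ and let $n\to\infty$. For $p<\infty$, we integrate
\eqref{eq:distribution} against $ps^{p-1}\dd s$. As $\|f\|_p\le M$ by
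Lemma~\ref{lem:tail}(ii), this gives
\[
 2^{-p}\|g-f\|_p^p\le M^p\bigl((2/n)^p+2n\eta^p\bigr).
\]
Put $a\coloneqq\eta^{p/(p+1)}\le1$ and $n\coloneqq\lceil2/a\rceil\le3/a$. Since
$\eta^p=a^{p+1}$, the right-hand side is at most $7M^pa^p$.
\end{proof}

This estimate yields the first separability theorem.

\begin{theorem}\label{thm:general}
Let $p\in[2,\infty]$, and let $\mu_0,\nu_0\in\PP_p^*(\R^d)$ satisfy
$\Nm[\mu_0]\ne\Nm[\nu_0]$. If $0<\epsilon\le\min\{c_{\mu_0},c_{\nu_0}\}/2$ is so small
that
\[
 \kappa\coloneqq\gamma_p-\Lambda_p(\mu_0,\epsilon)-\Lambda_p(\nu_0,\epsilon)>0,
\]
then $\F_p(\mu_0,\epsilon)$ and $\F_p(\nu_0,\epsilon)$ are linearly separable in $L^p$
with margin $\kappa$.
\end{theorem}

\begin{proof}
The Hahn--Banach theorem provides $\Phi$ of norm one with
$\Phi(\Nm[\nu_0]-\Nm[\mu_0])=\gamma_p$. By Proposition~\ref{prop:holder}, the values of
$\Phi\circ\Nm$ on the two classes differ from those at the templates by at most
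$\Lambda_p(\mu_0,\epsilon)$ and $\Lambda_p(\nu_0,\epsilon)$, respectively.
\end{proof}

\begin{remark}
Let $\diam(\mu_0)$ be the diameter of the support. We have
$\|\bar X\|_\infty\le\diam(\mu_0)/c_{\mu_0}$ and $c_{\mu_0}\le\diam(\mu_0)/2$. Hence, for
$\epsilon<c_{\mu_0}/2$,
\[
 \Lambda_\infty(\mu_0,\epsilon)
 \le\frac{4\epsilon\diam(\mu_0)}{c_{\mu_0}(c_{\mu_0}-\epsilon)}
 <\frac{4\epsilon\,(\diam(\mu_0)+2\epsilon)}{c_{\mu_0}(c_{\mu_0}-2\epsilon)} .
\]
The last expression is the one in \cite[Theorem~4.9]{BBB2}, so that theorem follows from
the case $d=2$, $p=\infty$.
\end{remark}

\begin{example}
Let $d=p=2$. Then Theorem~\ref{thm:general} applies whenever
\[
 \epsilon\le\tfrac1{250}\min\{c_{\mu_0},c_{\nu_0}\}\,\gamma_2^{3/2}.
\]
Indeed, $\gamma_2^{3/2}\le(2\sqrt2)^{3/2}<5$, so both values of $\Lambda_2$ are at most
$2\sqrt7\,(2+\sqrt2)\,245^{-2/3}\gamma_2<\gamma_2/2$. In particular, the nearest template
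in $L^2$ is the correct one. This covers impulsive noise: if $\mu=(1-w)\mu_0+w\nu$, where
$\mu_0$ and $\nu$ are supported in a frame of diameter $D$, then
$W_2(\mu,\mu_0)\le D\sqrt w$, whereas $W_\infty(\mu,\mu_0)$ need not tend to zero with
$w$.
\end{example}

\begin{remark}
The hypothesis $\Nm[\mu_0]\ne\Nm[\nu_0]$ is clearly necessary, and it can fail for
affinely inequivalent templates \cite[Example~1]{SBK}. It does hold on a set of pairs
that is open and dense with respect to $W_2$. Openness follows from
Proposition~\ref{prop:holder}. For density, approximate $\mu_0$ by some $\mu$ with
compact support and $\nu_0$ by some $\nu$ with full support. Then
$T_\mu(r)=0<T_\nu(r)$ for large $r$.
\end{remark}

\subsection{Optimality of the exponents}

Theorem~\ref{thm:general} admits perturbations of order $\gamma_p^{1+1/p}$. The next
result shows that the classes may already meet at a constant multiple of this size, even
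for whitened templates in a fixed ball.

\begin{proposition}\label{prop:circle}
There are measures $\mu_h$, $0\le h<\pi/6$, on $B_{2\sqrt d}$ with mean zero and identity
covariance, and constants $c,C>0$ depending only on $d$, such that
\[
 W_p(\mu_h,\mu_0)\le Ch^{1+1/p},\qquad\|\Nm[\mu_h]-\Nm[\mu_0]\|_q\ge ch
 \qquad\forall\,p,q\in[1,\infty].
\]
\end{proposition}

\begin{proof}
Put $w\coloneqq1/(2d)$ and $a\coloneqq2\sqrt d$. Let $u_0$ be the uniform measure on the
circle of radius $a$ about the origin in $\R^2\times\{0\}^{d-2}$, parametrized by the
angle. Let $u_h$ arise from $u_0$ by collapsing each of the four arcs
$[k\pi/2-h,k\pi/2+h]$ to its midpoint. Let $\nu$ be the uniform measure on
$\{0\}^2\times\{\pm(1-w)^{-1/2}\}^{d-2}\subset B_{a/2}$, which is the Dirac measure at
the origin if $d=2$. Define $\mu_h\coloneqq wu_h+(1-w)\nu$.

The measure $u_h$ lives on the circle and is invariant under quarter turns. Hence $\mu_h$
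has mean zero and identity covariance. A mass $4wh/\pi\le h$ is moved by at most $ah$,
which gives the first estimate.

Let $r=a\cos\vartheta$ with $\vartheta\in[\pi/12,\pi/6]$. A half-space
$\{\ip x\theta>r\}$ misses $B_{a/2}$ and meets the circle in an open arc of angle at most
$2\vartheta$. Every open arc of angle $2\vartheta$ arises in this way. Thus
$T_{\mu_0}(r)=w\vartheta/\pi$. For small $\tau>0$, the arc $(-\tau,2\vartheta-\tau)$ has
$u_h$-mass $(2\vartheta+h-\tau)/(2\pi)$. Therefore
$T_{\mu_h}(r)\ge T_{\mu_0}(r)+wh/(2\pi)$. Lemma~\ref{lem:tail}(iii) gives the second
estimate for $q=1$, and hence for all $q$.
\end{proof}

For $\nu_0=\mu_h$, the two classes thus intersect as soon as
$\epsilon\ge C(\gamma_p/c)^{1+1/p}$, and $\gamma_p\to0$ as $h\to0$ by
Proposition~\ref{prop:holder}. The condition $p\ge2$ cannot be relaxed either.

\begin{proposition}\label{prop:small-p}
Let $1\le p<2$, $\epsilon>0$ and $\mu_0,\nu_0\in\PP_2^*(\R^d)$. Then
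$\F_p(\mu_0,\epsilon)$ and $\F_p(\nu_0,\epsilon)$ are not linearly separable in $L^2$
with any positive margin.
\end{proposition}

\begin{proof}
Let $u_n$ be uniform on the sphere of radius $n$ about $m_{\mu_0}$. Put
$w_n\coloneqq n^{-(p+2)/2}$ and $\mu_n\coloneqq(1-w_n)\mu_0+w_nu_n$. Then
$W_p^p(\mu_n,\mu_0)=O(w_nn^p)\to0$, while $c_{\mu_n}^2\ge w_nn^2/d\to\infty$. The first
moments stay bounded, so Lemma~\ref{lem:tail}(ii) gives $\|\Nm[\mu_n]\|_1\to0$ and
$\|\Nm[\mu_n]\|_2\le\sqrt d$. Hence $\Nm[\mu_n]\to0$ weakly in $L^2$. The same applies to
$\nu_0$. Every continuous linear functional thus takes values arbitrarily close to zero on
the features of both classes.
\end{proof}

\section{Max-Normalized R-CDT of Images}
\label{sec:images}

The template in Proposition~\ref{prop:circle} is singular, and bounded gray values allow
a better estimate. We call a probability measure an \emph{image} if it has a bounded,
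compactly supported Lebesgue density. By $\Img(L,R)$ we denote the set of images whose
whitened vector $\bar X$ has density at most $L$ and takes values in $B_R$. Every image
belongs to such a set, and $R\ge\sqrt d>1$. Only the templates are assumed to be images.
The perturbed measures remain arbitrary. The constant $C$ may change from line to line.

\subsection{Linear separability under Wasserstein perturbations}

We start with C\'ordoba's argument \cite{Cordoba}. Our slabs need not have separated
directions, but two slabs at different distances from the origin can meet in a bounded
region only at a definite angle.

\begin{lemma}\label{lem:cordoba}
Let $R\ge1$, $0<\delta\le1/2$ and $J\coloneqq\lceil R/\delta\rceil$. For arbitrary
$\theta_{-J},\dots,\theta_J\in\Sph$, put
\[
 S_j\coloneqq\{x\in B_{4R}\mid|\ip x{\theta_j}-j\delta|\le2\delta\},\qquad
 H\coloneqq\sum_{|j|\le J}\chi_{S_j}.
\]
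If $2\le p<\infty$ and $1/p+1/p'=1$, then $\|H\|_{L^{p'}}\le C\log^{1/p}(1/\delta)$ with
$C=C(d,R)$.
\end{lemma}

\begin{proof}
We have $\lambda(S_j)\le C\delta$, and so $\|H\|_{L^1}\le C$. Let
$i\coloneqq\bigl||j|-|k|\bigr|\ge8$ and suppose $x\in S_j\cap S_k$. For both signs,
\[
 i\delta\le|j\pm k|\delta\le4\delta+|\ip x{\theta_j\pm\theta_k}|
 \le4\delta+4R\,|\theta_j\pm\theta_k| .
\]
Thus both numbers $|\theta_j\pm\theta_k|$ are at least $i\delta/(8R)$, and one of them is
at least $\sqrt2$. The angle $\vartheta$ between $\theta_j$ and $\theta_k$ therefore
satisfies
\[
 \sin\vartheta=\tfrac12|\theta_j-\theta_k|\,|\theta_j+\theta_k|\ge\frac{i\delta}{16R}.
\]
The projection of $S_j\cap S_k$ to the span of $\theta_j,\theta_k$ lies in a
parallelogram of area $16\delta^2/\sin\vartheta$. Hence
$\lambda(S_j\cap S_k)\le C\delta/(1+i)$, and this trivially holds for $i<8$ as well.
Given $j$ and $i$, there are at most four possible $k$. It follows that
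\[
 \|H\|_{L^2}^2\le C\delta J\sum_{i=0}^J\frac1{1+i}\le C\log(1/\delta).
\]
H\"older's inequality $\|H\|_{L^{p'}}\le\|H\|_{L^1}^{1-2/p}\|H\|_{L^2}^{2/p}$ completes
the proof.
\end{proof}

A perturbation in $W_p$ moves mass over many length scales. We treat them simultaneously
by means of the centered Hardy--Littlewood maximal function $H^*$, which satisfies
$\|H^*\|_{L^q}\le C(d,q)\|H\|_{L^q}$ for $q>1$, see \cite[Chapter~I, Theorem~1]{Stein}.

\begin{proposition}\label{prop:image}
Let $2\le p<\infty$, $\mu_0\in\Img(L,R)$ and $0<\delta\le1/2$. Every
$\mu\in\F_p(\mu_0,c_{\mu_0}\delta)$ satisfies
\[
 \|\Nm[\mu]-\Nm[\mu_0]\|_1\le C\delta\log^{1/p}(1/\delta),\qquad C=C(d,p,L,R).
\]
\end{proposition}

\begin{proof}
We may assume $W_p(\mu,\mu_0)\le c_{\mu_0}\delta$. Lemma~\ref{lem:coupling} provides
$X,Y,\Delta$ with $\|\Delta\|_p\le2(2+R)\delta$. If exactly one of $X_\theta$ and
$Y_\theta$ exceeds $r$, then $|X_\theta-r|\le\Delta$. With \eqref{eq:white}, we get
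\[
 |T_\mu(r)-T_{\mu_0}(r)|\le\sup_{\theta\in\Sph}\Prob(|\ip{\bar X}\theta-r|\le\Delta).
\]
For $|r|>R$, this is at most $\Prob(\Delta\ge|r|-R)$, whose integral over $|r|>R$ is
$2\E\Delta\le C\delta$. For $r\in[j\delta,(j+1)\delta)$, it is at most
$\sup_\theta\Prob(|\ip{\bar X}\theta-j\delta|\le D)$ with $D\coloneqq\Delta+\delta$. For
$|j|\le J=\lceil R/\delta\rceil$, choose $\theta_j$ realizing at least half of this
supremum. Then Lemma~\ref{lem:tail}(iii) gives
\begin{equation}\label{eq:count}
 \|\Nm[\mu]-\Nm[\mu_0]\|_1\le C\delta+2\delta\,\E\,n(\bar X,D),
\end{equation}
where $n(x,s)$ is the number of indices $j$ with $|\ip x{\theta_j}-j\delta|\le s$.

Let $H$ be the function of Lemma~\ref{lem:cordoba} for these directions. We claim that
\begin{equation}\label{eq:maximal}
 \delta\,n(x,s)\le Cs\,(1+H^*(x))\qquad\forall\,x\in B_R,\ s\ge\delta .
\end{equation}
For $s>R$, this follows from $\delta(2J+1)\le4R$. Let $\delta\le s\le R$, and let $j$ be
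counted by $n(x,s)$. Consider the cylinder with axis direction $\theta_j$, radius $s$ and
height $2\delta$ that is centered at the projection of $x$ to the hyperplane
$\{\ip\cdot{\theta_j}=j\delta\}$. It lies in $x+B_{3s}\subset B_{4R}$, and hence also in
$S_j$. Summing over $j$, we find
\[
 \delta s^{d-1}n(x,s)\le C\int_{x+B_{3s}}H\dd\lambda\le Cs^dH^*(x),
\]
which proves \eqref{eq:maximal}. By H\"older's inequality and the bound on the density of
$\bar X$,
\[
 \delta\,\E\,n(\bar X,D)\le C\|D\|_p\bigl(1+L^{1/p'}\|H^*\|_{L^{p'}}\bigr)
 \le C\delta\log^{1/p}(1/\delta).
\]
The last step uses the maximal inequality with $p'>1$ and Lemma~\ref{lem:cordoba}.
Inserting this into \eqref{eq:count} finishes the proof.
\end{proof}

Up to a logarithm, images therefore tolerate perturbations proportional to their feature
distance.

\begin{theorem}\label{thm:image}
Let $2\le p<\infty$. There is $b=b(d,p,L,R)>0$ with the following property. If
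$\mu_0,\nu_0\in\Img(L,R)$ satisfy $\Nm[\mu_0]\ne\Nm[\nu_0]$ and
\[
 0<\epsilon\le b\,\min\{c_{\mu_0},c_{\nu_0}\}\,
 \frac{\gamma_1}{\log^{1/p}(\mathrm e+1/\gamma_1)},
\]
then $\F_p(\mu_0,\epsilon)$ and $\F_p(\nu_0,\epsilon)$ are linearly separable in $L^q$
with margin $\gamma_1/2$ for every $q\in[1,p]$.
\end{theorem}

\begin{proof}
Put $\ell\coloneqq\log(\mathrm e+1/\gamma_1)\ge1$ and
$\delta\coloneqq b\gamma_1\ell^{-1/p}$. Since $\gamma_1\le2\sqrt d$, we have
$\delta\le1/2$ for small $b$. Moreover, $\log(1/\delta)\le(2+\log(1/b))\,\ell$. By
Proposition~\ref{prop:image}, the features of each class lie within $L^1$ distance
$Cb\,(2+\log(1/b))^{1/p}\gamma_1$ of the feature of its template. For small $b$, this is
at most $\gamma_1/4$. Hence the functional
\[
 \Phi(g)\coloneqq\int_0^1g\,\sign(\Nm[\nu_0]-\Nm[\mu_0])\dd\rho
\]
separates the classes by at least $\gamma_1/2$. Its norm on $L^q(0,1)$ is at most one, so
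normalizing it does not decrease this gap.
\end{proof}

\subsection{Optimality at every regular image}

We call an image with density $f$ \emph{regular} if there are $\alpha\in(0,1]$ and $C>0$
with
\begin{equation}\label{eq:regular}
 \|f(\cdot+z)-f\|_{L^1}\le C|z|^\alpha\qquad\forall\,z\in\R^d .
\end{equation}
Affine maps preserve regularity. Images with H\"older continuous density or with density
of bounded variation are regular. The latter include all pixel images, whose densities
are finite linear combinations of indicator functions of boxes.

Our perturbation will dilate a regular image by a factor $1+\delta$, but only on a set of
measure $O(1/\log(1/\delta))$. For each distance from the origin, this set contains most
of a slab along a nearly optimal hyperplane. The maximal quantiles then grow almost as if
the whole image had been dilated, whereas the means and variances hardly change.

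Until Theorem~\ref{thm:sharp}, let $\mu_0$ be a regular image with mean zero, identity
covariance and density $f\le L$ supported in $B_R$, where $R\in\N$. Constants may depend
on $\mu_0$. For $X\sim\mu_0$, put
\[
 G(r,\theta)\coloneqq\Prob(\ip X\theta>r),\qquad\text{so that}\qquad
 T_{\mu_0}(r)=\max_{\theta\in\Sph}G(r,\theta).
\]
We first show that the optimal directions may be frozen on intervals of length $h$, and
then tilted by $O(h)$, at a total cost much smaller than $h$.

\begin{lemma}\label{lem:tilt}
Let $\beta\coloneqq\alpha/7$ and $K\ge1$. For every sufficiently small $h$ with
$1/h\in\N$, there are directions $\theta_j\in\Sph$, $0\le j\le R/h$, with the following
property. If $\omega\colon[0,R)\to\Sph$ is measurable and $|\omega(r)-\theta_j|\le3Kh$
for all $j$ and $r\in[jh,(j+1)h)$, then
\[
 \int_0^R\bigl(T_{\mu_0}(r)-G(r,\omega(r))\bigr)\dd r\le Ch^{1+\beta},
 \qquad C=C(\mu_0,K).
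\]
\end{lemma}

\begin{proof}
Let $\xi$ be independent of $X$ and have a smooth radial density supported in $B_1$. Let
$\Psi$ be the distribution function of its first coordinate. Put
$\tau\coloneqq h^{1-\beta}$ and
\[
 G_\tau(r,\theta)\coloneqq\E\,\Psi\Bigl(\frac{\ip X\theta-r}\tau\Bigr),\quad\theta\in\R^d,
 \qquad T_\tau(r)\coloneqq\max_{\theta\in\Sph}G_\tau(r,\theta).
\]
For $\theta\in\Sph$, we have $G_\tau(r,\theta)=\Prob(\ip{X+\tau\xi}\theta>r)$.

\emph{Step 1: the smoothing error.} Let $\theta\in\Sph$, $|z|\le\tau$ and
$a\coloneqq\ip z\theta$. Translation by $z$ maps the slab between the levels $r-a$ and
$r$ onto the slab between $r$ and $r+a$. Hence
\[
 |G(r-a,\theta)-2G(r,\theta)+G(r+a,\theta)|
 \le\int_{|\ip x\theta-r|\le\tau}|f(x+z)-f(x)|\dd x .
\]
We average over $z=\tau\xi$ and use the symmetry of $\xi$. With
$g(x)\coloneqq\E|f(x+\tau\xi)-f(x)|$, this gives
\[
 e(r)\coloneqq\max_{\theta\in\Sph}|G_\tau(r,\theta)-G(r,\theta)|
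 \le\max_{\theta\in\Sph}\int_{|\ip x\theta-i\tau|\le2\tau}g\dd\lambda,
 \qquad r\in[i\tau,(i+1)\tau).
\]
The function $g$ is supported in $B_{2R}$ and bounded by $L$, and
$\|g\|_{L^1}\le C\tau^\alpha$ by \eqref{eq:regular}. Thus
$\|g\|_{L^2}\le C\tau^{\alpha/2}$. We apply Lemma~\ref{lem:cordoba} with $\delta=\tau$,
$p=2$ and, for each integer $i$, a direction attaining the last maximum. The
Cauchy--Schwarz inequality then yields
\begin{equation}\label{eq:smoothing}
 \int_0^Re(r)\dd r\le\tau\int gH\dd\lambda
 \le C\tau^{1+\alpha/2}\log^{1/2}(1/\tau)\le C\tau^{1+\alpha/3}\le Ch^{1+\beta},
\end{equation}
because $(1-\alpha/7)(1+\alpha/3)\ge1+\alpha/7$.

\emph{Step 2: the smoothed problem.} The derivatives of $\Psi$ vanish outside $[-1,1]$,
and $\Prob(|\ip X\theta-r|\le\tau)\le C\tau$ for $|\theta|\ge1/2$. In this region, the
first derivatives of $G_\tau$ in $(r,\theta)$ are therefore bounded by $C$ and the second
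derivatives by $C/\tau$. Note that $h^2/\tau=h^{1+\beta}$. Let $\theta_j$ maximize
$G_\tau(jh,\cdot)$ on $\Sph$, and put
\[
 t_j\coloneqq T_\tau(jh),\qquad b_j\coloneqq\partial_rG_\tau(jh,\theta_j).
\]
The gradient $\nabla_\theta G_\tau(jh,\theta_j)$ is parallel to $\theta_j$, and
$|\ip{\theta-\theta_j}{\theta_j}|=|\theta-\theta_j|^2/2$ for $\theta\in\Sph$. For
$r=(j+s)h$ with $s\in[0,1)$, Taylor's formula thus gives
\begin{equation}\label{eq:taylor}
 G_\tau(r,\omega(r))\ge t_j+shb_j-Ch^{1+\beta}.
\end{equation}
Comparing each $G_\tau(\cdot,\theta)$ with its linear interpolant on $[jh,(j+1)h]$, we
obtain
\[
 T_\tau(r)\le t_j+s(t_{j+1}-t_j)+Ch^{1+\beta}.
\]
Furthermore, $t_j\ge G_\tau(jh,\theta_{j+1})\ge t_{j+1}-hb_{j+1}-Ch^{1+\beta}$. Together
with \eqref{eq:taylor}, these two estimates show that
\[
 T_\tau(r)-G_\tau(r,\omega(r))\le sh\,(b_{j+1}-b_j)+Ch^{1+\beta}.
\]
On integration, the first term telescopes. Since $|b_j|\le C$, we get
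\[
 \int_0^R\bigl(T_\tau(r)-G_\tau(r,\omega(r))\bigr)\dd r
 \le\frac{h^2}2(b_{R/h}-b_0)+Ch^{1+\beta}\le Ch^{1+\beta}.
\]
The integrand differs from $T_{\mu_0}(r)-G(r,\omega(r))$ by at most $2e(r)$, so
\eqref{eq:smoothing} completes the proof.
\end{proof}

The tilts are taken from a version of the construction in \cite{Keich,Sawyer}.

\begin{lemma}\label{lem:kakeya}
For $K,R\ge1$ and $N\in\N$, there is a step function $u\colon[0,1)\to[-3K,3K]$ such that,
whenever $1/K\le|y|\le R$, the set
\[
 \{v\in\R\mid\exists\,s\in[0,1)\colon|v+yu(s)-s|\le2R\,4^{-N}\}
\]
has Lebesgue measure at most $14KR/N$.
\end{lemma}

\begin{proof}
Let $s=\sum_{k\ge1}s_k2^{-k}$ be the binary expansion, chosen to terminate if possible.
Put
\[
 a_k\coloneqq K\Bigl(\frac{2k}N-1\Bigr),\qquad u(s)\coloneqq\sum_{k=1}^{2N}a_ks_k2^{-k}.
\]
Since $1/y\in[a_0,a_N]$, there is $m\in\{0,\dots,N\}$ with $a_m\le1/y<a_{m+1}$. For
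$k>m$, we have $|1-ya_k|\le2KR(k-m)/N$. As $\sum_{k>m}(k-m)2^{-k}=2^{1-m}$, it follows
that
\[
 \Bigl|s-yu(s)-\sum_{k=1}^m(1-ya_k)s_k2^{-k}\Bigr|\le\frac{4KR}N\,2^{-m}+4^{-N}.
\]
The sum takes at most $2^m$ values. The set is thus covered by $2^m$ intervals of radius
$4KR\,2^{-m}/N+3R\,4^{-N}$. Their total length is at most $8KR/N+6R\,2^{-N}\le14KR/N$.
\end{proof}

We can now determine the modulus of continuity of the \mNR{} at any regular image.

\begin{theorem}\label{thm:sharp}
Let $\mu_0$ be a regular image on $\R^d$ and $2\le p<\infty$. There are $c,C>0$ such
that, for all sufficiently small $\epsilon>0$,
\[
 c\,\epsilon\log^{1/p}(1/\epsilon)
 \le\sup_{\mu\in\F_p(\mu_0,\epsilon)}\|\Nm[\mu]-\Nm[\mu_0]\|_1
 \le C\,\epsilon\log^{1/p}(1/\epsilon).
\]
The lower bound is achieved by images from a set $\Img(L',R')$ that does not depend on
$\epsilon$.
\end{theorem}

\begin{proof}
The upper bound follows from Proposition~\ref{prop:image}. A fixed invertible affine map
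changes $W_p$ by a bounded factor and leaves $\Nm$ unchanged. For the lower bound, we may
therefore assume that $\mu_0$ is normalized as before Lemma~\ref{lem:tilt}. Put
\[
 I\coloneqq\int_0^\infty T_{\mu_0}(r)\dd r=\int_0^RT_{\mu_0}(r)\dd r,\qquad
 C_0\coloneqq2L(2R)^{d-1},\qquad K\coloneqq\max\{1,2C_0R/I\},
\]
where $I\ge\E\max\{\ip X\theta,0\}>0$ for any $\theta\in\Sph$. Fix an integer
$k_0\ge4/\beta$. For large $N\in\N$, let
\[
 h\coloneqq2^{-k_0N},\qquad\delta\coloneqq4^{-N}h,\qquad\text{so that}\qquad
 h^2\le h^{1+\beta}\le4^{-N}\delta .
\]
All constants below are independent of $N$.

\emph{Step 1: a set of small measure.} Take $\theta_j$ from Lemma~\ref{lem:tilt} and $u$
from Lemma~\ref{lem:kakeya}, and choose unit vectors $\theta_j^\perp$ orthogonal to
$\theta_j$. For $r=(j+s)h\in[0,R)$ with $s\in[0,1)$, define
\[
 \omega(r)\coloneqq\frac{\theta_j+hu(s)\,\theta_j^\perp}{\sqrt{1+h^2u(s)^2}} .
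\]
Then $|\omega(r)-\theta_j|\le3Kh$. Consider the slabs
\[
 P_r\coloneqq\{x\in B_R\mid r<\ip x{\omega(r)}\le(1+\delta)r\}
\]
and the sets
\[
 E_j\coloneqq\bigcup_{r\in[jh,(j+1)h)}\{x\in P_r\mid|\ip x{\theta_j^\perp}|\ge1/K\},
 \qquad E\coloneqq\bigcup_{0\le j<R/h}E_j .
\]
They are Borel sets because $\omega$ is a step function.

Fix $j$, and complete $v\coloneqq\ip x{\theta_j}$ and $y\coloneqq\ip x{\theta_j^\perp}$
to orthonormal coordinates. For $x\in P_r$ with $r=(j+s)h$ and for large $N$, we have
\[
 |v+hu(s)y-r|\le R\bigl(\sqrt{1+h^2u(s)^2}-1\bigr)+R\delta
 \le5RK^2h^2+R\delta\le2R\delta ,
\]
that is, $|(v/h-j)+yu(s)-s|\le2R\,4^{-N}$. Lemma~\ref{lem:kakeya} and Fubini's theorem
give $\lambda(E_j)\le Ch/N$. Consequently,
\begin{equation}\label{eq:smallset}
 \mu_0(E)\le C/N .
\end{equation}
On $P_r\setminus E$, we have $|y|<1/K$. For fixed $y$, the coordinate $v$ is confined to
an interval of length $\delta r\sqrt{1+h^2u(s)^2}\le2R\delta$. Therefore
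\begin{equation}\label{eq:missed}
 \mu_0(P_r\setminus E)\le\frac{C_0\delta}K\le\frac{I\delta}{2R}
 \qquad\forall\,r\in[0,R).
\end{equation}

\emph{Step 2: the perturbation.} Let $\mu$ be the law of
$Y\coloneqq(1+\delta\chi_E(X))X$. Its density is bounded by $2L$ and supported in
$B_{2R}$. By \eqref{eq:smallset}, there is a constant $C_1$ with
\[
 W_p(\mu,\mu_0)\le\epsilon_N\coloneqq C_1\delta N^{-1/p},\qquad
 \zeta\coloneqq\|Y-X\|_2\le C_1\delta N^{-1/2}.
\]
We have $|m_\mu|\le\zeta$ and, as in the proof of Lemma~\ref{lem:coupling},
$|\sigma_\mu(\theta)-1|\le\zeta$ for all $\theta\in\Sph$. In particular, $\mu$ lies in a
fixed set $\Img(L',R')$ for all large $N$.

\emph{Step 3: the change of the feature.} Let $r\in[\zeta,R)$. Suppose that
$\ip X{\omega(r)}>r$ and $X\notin P_r\setminus E$. Then $X\in E$ or
$\ip X{\omega(r)}>(1+\delta)r$. In both cases $\ip Y{\omega(r)}>(1+\delta)r$, and thus
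\[
 Y_{\omega(r)}>\psi(r)\coloneqq\frac{(1+\delta)r-\zeta}{1+\zeta}\ge0 .
\]
By \eqref{eq:missed}, it follows that $T_\mu(\psi(r))\ge G(r,\omega(r))-I\delta/(2R)$. We
integrate over $[\zeta,R)$ and use $G\le1$ and Lemma~\ref{lem:tilt} to obtain
\begin{align*}
 \int_0^\infty T_\mu(r)\dd r
 &\ge\frac{1+\delta}{1+\zeta}\int_\zeta^RT_\mu(\psi(r))\dd r\\
 &\ge\frac{1+\delta}{1+\zeta}\Bigl(I-Ch^{1+\beta}-\zeta-\frac{I\delta}2\Bigr)
 =I+\frac{I\delta}2+o(\delta)
\end{align*}
as $N\to\infty$, since $\zeta$ and $h^{1+\beta}$ are $o(\delta)$. For large $N$,
Lemma~\ref{lem:tail}(iii) now gives
\[
 \|\Nm[\mu]-\Nm[\mu_0]\|_1\ge\frac{I\delta}4=\frac I{4C_1}\,\epsilon_NN^{1/p}.
\]
The sequence $\epsilon_N=C_12^{-(k_0+2)N}N^{-1/p}$ decreases to zero, the ratios
$\epsilon_{N-1}/\epsilon_N$ are bounded, and $\log(1/\epsilon_N)\le CN$. For a given
small $\epsilon$, choosing $N$ with $\epsilon_N\le\epsilon<\epsilon_{N-1}$ yields the
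lower bound.
\end{proof}

\begin{remark}
Take the image $\mu$ from this proof as the second template $\nu_0$. Then
$\F_p(\mu_0,\epsilon)$ and $\F_p(\nu_0,\epsilon)$ intersect, although
$\epsilon\le C\gamma_1/\log^{1/p}(\mathrm e+1/\gamma_1)$, and $\gamma_1\to0$ as
$\epsilon\to0$. So, at every regular template, only the constant in
Theorem~\ref{thm:image} can be improved. Since $\|\cdot\|_q\ge\|\cdot\|_1$, we also see
that for finite $p$ there is no regular image at which $\Nm$ is Lipschitz continuous from
$W_p$ to any $L^q$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The \mNR{} combines invariance under all affine maps with robustness in $W_2$, and it does
so without a support condition. For $2\le p<\infty$, the perturbation that it is
guaranteed to tolerate has the exact order $\gamma_p^{1+1/p}$ for general templates and
$\gamma_1/\log^{1/p}(1/\gamma_1)$ for images. These results concern the continuous
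transform. We have not optimized the constants or run numerical experiments, and the
perturbations in Theorem~\ref{thm:sharp} use scales finer than any fixed pixel grid. It
would be useful to know the corresponding rates for finitely many angles and pixels. We
also leave open the exact modulus of continuity at a pixel image when features are
compared in $L^2$. For $p=2$, our results place it between
$\epsilon\log^{1/2}(1/\epsilon)$ and $\epsilon^{2/3}$.

\end{document}
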